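\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\Po}{P_\Omega}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Random Sampling Creates No Spurious Local Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many non-convex objectives in machine learning are sums over a sparse random set of observations. Ge, Lee and Ma proved that one of them, for completing an exactly low rank matrix, has no spurious local minimum. They suggested that a sampled objective should inherit this property from its fully observed version. We prove this as a general theorem. If the fully observed objective has no spurious local minimum, with a constant margin, then with $O(\log d)$ observations for each of the $d$ rows the sampled objective has \emph{exactly one} local minimum up to symmetry. The losses need not be quadratic or convex, and the model need not fit the data. For matrix completion we obtain a unique local minimum for every bounded matrix with an eigengap, whatever its rank, and for low rank matrices in Gaussian noise up to the exact spectral threshold. The known guarantees for well-conditioned weighted and one-bit losses also extend from full observation to $O(d\log d)$ entries.
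\end{abstract}

\section{Introduction}

Low rank models are usually fitted by local search on a small random part of the data. In the basic example, $Y$ is a symmetric $d\times d$ matrix, and each pair of entries $(i,j),(j,i)$ belongs to the observed set $\Omega$ independently with probability $p$. One minimizes
\begin{equation}\label{eq:obj}
F(X)=\frac1{4pd}\sum_{(i,j)\in\Omega}\big(Y_{ij}-\inner{X_i,X_j}\big)^2+\lambda R(X),
\qquad R(X)=\sum_{i=1}^d(\|X_i\|-\alpha)_+^4 ,
\end{equation}
over matrices $X\in\R^{d\times r}$ with rows $X_i$. With all entries observed and $\lambda=0$ this is PCA, and all local minima are global for every $Y$ \cite{BH}. With missing entries, low rank approximation is NP-hard in the worst case \cite{GG}. Ge, Lee and Ma \cite{GLM} showed that \eqref{eq:obj} still has no spurious local minimum when $Y=ZZ^\top$ is incoherent of rank $r$ and $pd$ is polylogarithmic.

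They were guided by a general expectation \cite[Section 3]{GLM}: a sampled objective should be free of spurious local minima whenever the fully observed one is. Their way to realize it is to find a ``simple'' proof for full observation, made of inequalities that are linear in the indicator of $\Omega$, and to sample each inequality. This has to be redone for each problem. It also shows only that the local minima are \emph{close} to the solution. The last step, from close to globally optimal, uses that the residual is zero. For noisy or full rank data, \cite{GLM,GJZ,CL} leave open that there are many local minima near the truth.

We show that the expectation itself is a theorem. It does not matter how the fully observed problem is analyzed, and the residual does not have to be small.

\subsection{Main results}

We scale $X$ so that its rows have constant length. We consider sums of independent smooth terms, each involving a few rows, plus a regularizer that keeps the rows bounded. The hypothesis is the usual quantitative form of ``no spurious local minimum'': points that approximately satisfy the first and second order conditions are correspondingly close to the optimum. We call its parameter $\gamma$ the margin (Definition~\ref{def:benign}).

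\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Suppose $\E F$ has no spurious local minimum with margin $\gamma$, and its minimizer is well conditioned. With $\poly(r,1/\gamma)\log d$ observations per row, with high probability $F$ has exactly one local minimum up to symmetry. Each of its rows is close to the corresponding row of the minimizer of $\E F$.
\end{theorem}

The factor $\log d$ is necessary, since with fewer samples some row is never observed. A margin is necessary too. Proposition~\ref{prop:counter} gives a rank two matrix for which full observation has no spurious local minimum and sampling creates one.

For the objective \eqref{eq:obj} we prove a criterion that involves only the eigenvalues and eigenvectors of the observed matrix, so it can be checked on the data (Theorem~\ref{thm:ls}). It has two consequences. The first drops the low rank assumption.

\begin{theorem}[Informal, see Corollary~\ref{cor:any}]
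Let $Y$ be any symmetric matrix with bounded entries whose $r$-th eigenvalue exceeds both the next one and zero by $\gamma d$. If $p\ge\poly(r,1/\gamma)\log d/d$, then with high probability \eqref{eq:obj} has exactly one local minimum up to rotation.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:noise}]
Let $Y$ be an incoherent, well conditioned, positive semidefinite matrix $M$ of fixed rank $r$, plus Gaussian noise of variance $\sigma^2$. If $pd/\log d\to\infty$ and
\[
\sigma\sqrt{d/p}\le(1-\varepsilon)\,\sigma_r(M)
\]
for a fixed $\varepsilon>0$, then with high probability \eqref{eq:obj} has exactly one local minimum up to rotation.
\end{theorem}

The constant $1$ here is the spectral threshold, at which the $r$-th eigenvalue merges with the noise \cite{BBP,BGN}. Beyond it, even when $p=1$, no estimator correlates with a Gaussian rank one signal \cite{LM}.

Ge, Lee and Ma also asked whether their result survives weights, or other losses such as the one-bit likelihood \cite{DPBW}. Our theorem reduces both questions to full observation. Corollary~\ref{cor:loss} carries this out for losses whose curvature varies by a factor of at most $3/2$. In all these applications, local search from an arbitrary starting point finds the exact global minimizer, to any accuracy, in polynomial time.

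\subsection{Related Work}

\paragraph{Matrix Completion.}
Ge, Jin and Zheng \cite{GJZ} simplified the analysis of \cite{GLM} and extended it to rectangular matrices. Chen and Li \cite{CL} allow a positive semidefinite matrix of any rank and bound the error of every local minimum. Leave-one-out analyses \cite{MWCC,CCFMY} follow gradient descent from a good initial point, with noise below the spectral threshold by a logarithmic factor. These results do not exclude further local minima when the residual is nonzero. For noiseless data, specific algorithms have recently reached optimal or nearly optimal sample complexity \cite{CLY,Yan,Opt}. We do not compete with their dependence on $r$.

Landscape results for general losses \cite{ZLTW,BL,MZ} assume a restricted isometry type property, which sparse sampling of entries does not have. In particular, the one-bit results of \cite{ZLTW,BL} observe every entry.

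\paragraph{Non-convex Optimization.}
The closest work is that of Mei, Bai and Montanari \cite{MBM}, extended to objectives with symmetries by Li, Tang and Wakin \cite{LTW}. They match the critical points of empirical and population risks through uniform convergence of the Hessian. Under sparse sampling the Hessian does not converge uniformly, even on incoherent points near the optimum (Section~\ref{sec:strategy}). Transfer from the complete graph to sparse graphs is known for particular objectives, such as the Kuramoto energy \cite{ABK}. We know of no general result in this regime.

Our proof uses leave-one-out decoupling \cite{ZB,MWCC}, applied to a set of rows that depends on the data. Showing that an exceptional set cannot sustain itself is familiar from planted problems \cite{AK}. The concentration argument follows the light and heavy decomposition of Kahn and Szemer\'edi \cite{FKS}.

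\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. $\Po$ sets the entries outside $\Omega$ to zero. $X_J$ consists of the rows of $X$ indexed by $J$, and $X^{i\to x}$ is $X$ with row $i$ replaced by $x$. The derivative in row $i$ is $\nabla_i$, and $\nabla^2H(X)[V]$ is the quadratic form of the Hessian. The letters $C,c$ denote positive absolute constants. For a radius $a\ge1$ let
\[
\cB=\{X\in\R^{d\times r}:\|X_i\|\le a\text{ for all }i\}.
\]
We use the Taylor remainder
\[
\cD_H(X,V)=H(X+V)-H(X)-\inner{\nabla H(X),V}=\int_0^1(1-t)\,\nabla^2H(X+tV)[V]\,dt .
\]

Every term of our objectives is invariant under $X\mapsto XO$ for $O$ in a fixed closed group of orthogonal matrices. The group may be trivial. For matrix completion it is all of $O(r)$. Let $\dist(X,X')=\min_O\|X-X'O\|_F$. We call $X$ and $X'$ \emph{aligned} if $O=I$ attains the minimum. For the group $O(r)$ this implies that $X^\top X'$ is symmetric.

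\subsection{Conditions for optimality}

\begin{definition}\label{def:benign}
Let $\gamma\in(0,1]$. A function $G$ is \emph{benign around $Z$ with margin $\gamma$} if every $X$ with $\|\nabla G(X)\|_F\le\gamma\sqrt d$ and $\nabla^2G(X)\succeq-\gamma I$ satisfies $\dist(X,Z)\le\|\nabla G(X)\|_F/\gamma$.
\end{definition}

This is the strict saddle property \cite{GHJY,GJZ} in our scaling. Call $X$ an \emph{$\eta$-critical} point of $F$ if $\|\nabla F(X)\|_F\le\eta$ and $\nabla^2F(X)\succeq-\eta I$. Our conclusion will always be that $F$ has a global minimizer $\hat X$ such that
\begin{equation}\label{eq:goal}
\dist(X,\hat X)\le\|\nabla F(X)\|_F/\eta\qquad\text{for every $\eta$-critical point }X .
\end{equation}
In particular the local minima of $F$ are exactly the points $\hat XO$. Cubic regularization \cite{NP} finds an $\eta$-critical point with gradient norm at most $\delta\eta$ from any starting point. The number of steps is polynomial in $1/\delta$, $1/\eta$, the initial suboptimality and the smoothness of $F$ on the relevant region. By \eqref{eq:goal} its output is within $\delta$ of a global minimizer.

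\begin{definition}
A function $H$ is \emph{confining} if $\inner{\nabla_iH(X),X_i}\ge\|X_i\|$ whenever $\|X_i\|=\max_j\|X_j\|\ge a$.
\end{definition}

If $H$ is confining, every point with $\|\nabla H(X)\|_F<1$ lies in $\cB$. Also $H$ has a global minimizer. Indeed, for $t\ge1$ a minimizer over $t\cB$ lies in $\cB$, since otherwise we could shrink its longest row.

\subsection{Sampled objectives}

\begin{definition}\label{def:sampled}
A \emph{sampled objective} with parameters $k,K\ge1$ and $n\le d$ is a function
\[
F(X)=\sum_e f_e(X)+\sum_i\rho_i(X_i)-\tfrac12\inner{X,SX}
\]
with the following properties.
\begin{enumerate}
\item The index $e$ ranges over subsets of $[d]$ of size at most $k$. The $f_e$ are independent random $C^4$ functions with $f_e(0)=0$, and $f_e$ depends only on the rows in $e$. The $\rho_i$ are deterministic and $C^3$.
\item Let $w_e$ be the largest norm on $3\cB$ of a derivative $\nabla_{i_1}\cdots\nabla_{i_m}f_e$ with $1\le m\le4$. For all $e$ and $i\ne j$,
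\[
w_e\le\frac Kn,\qquad\sum_{e\ni i}\E w_e\le K,\qquad\sum_{e\ni i,j}\E w_e\le\frac Kd .
\]
\item $S$ is a random symmetric matrix. For each $B\subset[d]$, the family $(f_e)_{e\cap B\ne\emptyset}$ is independent of the family consisting of the other $f_e$ and the entries $S_{ij}$ with $i,j\notin B$.
\end{enumerate}
\end{definition}

We ignore additive constants in $F$. The typical example keeps each of $\binom dk$ smooth losses with probability $n/d^{k-1}$ and divides the sum by $n$. So $n$ measures the number of observations per row, and for matrix completion $n=pd$. The matrix $S$ will hold a part of the data that is too noisy to be replaced by its mean.

\section{Proof Strategy: one good point is enough}\label{sec:strategy}

One would like to say that $F$ is strongly convex near the solution, modulo symmetry, because $\E F$ is. This is false. Take $r=1$, $Y=\mathbf 1\mathbf 1^\top$ and $p$ small, with the entry $(1,1)$ unobserved. Let $x$ be $0$ on the indices observed together with index $1$, and $1$ elsewhere. This point is incoherent and within relative distance about $\sqrt p$ of the solution. Yet the second derivative in $x_1$ is $0$ for $F$ and about $1$ for $\E F$.

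The discrepancy lies in the diagonal blocks of the Hessian, and we keep track of it row by row. Let $h=\sum_e(f_e-\E f_e)$ and define the \emph{defect} of row $i$ at $X\in\cB$ by
\[
\Psi_i(X)=\sup_{\|x\|\le a}\|\nabla_ih(X^{i\to x})\|+\sup_{\|x\|\le a}\|\nabla_i^2h(X^{i\to x})\| .
\]
Note that $\Psi_i(XO)=\Psi_i(X)$. We will show that all defects are small at one point, the global minimizer. This turns out to control the curvature along every segment that starts there.

For $B\subset[d]$, delete from $F$ all terms that involve a row in $B$, and call the result $F^B$. Let $X^B$ be the lexicographically first minimizer of $F^B$ over $\{X\in\cB:X_B=0\}$. The next lemma is proved in Appendix~\ref{sec:conc}.

\begin{lemma}\label{lem:conc}
Let $\eta\in(0,1)$ and $n\ge(2krKa/\eta)^C\log d$. With probability at least $1-d^{-10}$, for all $X,X'\in\cB$, $V\in\R^{d\times r}$ and $B\subset[d]$:
\begin{enumerate}
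\item[(a)] $\|\nabla_ih(X)\|\le\Psi_i(X)$ and $|\nabla^2h(X)[V]|\le\sum_i(\Psi_i(X)+\eta)\|V_i\|^2$.
\item[(b)] The vector of defects satisfies $\|\Psi(X)-\Psi(X')\|\le2\eta\|X-X'\|_F$.
\item[(c)] $\max_i\Psi_i(0)\le\eta$ and $\sum_{i\in B}\Psi_i(X^B)\le\eta|B|$.
\item[(d)] If $X_B=X'_B$, then $\sum_{e\cap B\ne\emptyset}|f_e(X)-f_e(X')|\le3K\sqrt{|B|}\,\|X-X'\|_F$.
\end{enumerate}
\end{lemma}

From now on we work on this event. By (b) and (c), most rows have a small defect at every $X\in\cB$:
\begin{equation}\label{eq:few}
\|\Psi(X)\|\le3a\eta\sqrt d,\qquad\#\{i:\Psi_i(X)>\sqrt\eta\}\le9a^2\eta d .
\end{equation}
If $X$ and $X+V$ lie in $\cB$, then $\|V_i\|\le2a$. By (b) and Cauchy--Schwarz, any two points $X',X''$ of the segment between them satisfy
\begin{equation}\label{eq:segment}
\sum_i|\Psi_i(X')-\Psi_i(X'')|\,\|V_i\|^2\le4a\eta\|V\|_F^2 .
\end{equation}
Together with (a) this gives
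\begin{equation}\label{eq:Dh}
|\cD_h(X,V)|\le\tfrac12\sum_i\Psi_i(X)\|V_i\|^2+3a\eta\|V\|_F^2 .
\end{equation}

The key lemma says that it suffices to prove quadratic growth up to the defects.

\begin{lemma}\label{lem:key}
Let $\kappa\in(0,1]$ and $\sqrt\eta\le\kappa^2/(20aK)$. Suppose $F$ is confining and $\|S\|\le K$. Suppose that whenever $X$ is $\eta$-critical and $X+V\in\cB$ is aligned with $X$,
\begin{equation}\label{eq:growth}
\cD_F(X,V)\ge\kappa\|V\|_F^2-\kappa^{-1}\sum_i\Psi_i(X)\|V_i\|^2 .
\end{equation}
Then a global minimizer $\hat X$ satisfies $\max_i\Psi_i(\hat X)\le\sqrt\eta$, and \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Let $B=\{i:\Psi_i(\hat X)>\sqrt\eta\}$ and suppose $b=|B|>0$. Choose $O$ so that $X^BO$ and $\hat X$ are aligned on the rows outside $B$. Let $X'$ equal $X^BO$ outside $B$ and $\hat X$ on $B$. Then $X'\in\cB$ is aligned with $\hat X$, and $V=X'-\hat X$ vanishes on all rows of large defect. Since $\nabla F(\hat X)=0$, inequality \eqref{eq:growth} gives
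\[
F(X')-F(\hat X)\ge\tfrac\kappa2\|V\|_F^2 .
\]
On the other hand $F^B(X')\le F^B(\hat X)$ by the choice of $X^B$. By Lemma~\ref{lem:conc}(d), the terms of $F$ that involve $B$ change by at most
\[
3K\sqrt b\,\|V\|_F+\|S\|\,\|\hat X_B\|_F\|V\|_F\le4aK\sqrt b\,\|V\|_F .
\]
Hence $\|V\|_F\le8aK\sqrt b/\kappa$, and $\|\hat X-X^BO\|_F\le\|V\|_F+a\sqrt b\le9aK\sqrt b/\kappa$. Now (b) and (c) give
\[
\sqrt\eta\,b<\sum_{i\in B}\Psi_i(\hat X)\le\eta b+\sqrt b\cdot2\eta\cdot\frac{9aK\sqrt b}\kappa\le\frac{19aK}\kappa\,\eta b .
\]
This contradicts the bound on $\eta$. So $B$ is empty.

Now let $X$ be $\eta$-critical. Align $\hat X$ with $X$ and put $V=\hat X-X$. By \eqref{eq:segment},
\[
\sum_i\Psi_i(X)\|V_i\|^2\le(\sqrt\eta+4a\eta)\|V\|_F^2\le\tfrac{\kappa^2}2\|V\|_F^2 .
\]
So \eqref{eq:growth} yields $0\ge F(\hat X)-F(X)\ge\frac\kappa2\|V\|_F^2-\|\nabla F(X)\|_F\|V\|_F$. This implies \eqref{eq:goal}.
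\end{proof}

It remains to prove \eqref{eq:growth}. We do this first for least squares and then in general.

\section{Warm-up: Least Squares with Arbitrary Data}\label{sec:ls}

In this section $F$ is the objective \eqref{eq:obj}, $n=pd$, and $S=\Po(Y)/n$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$, and put $s_+=\max\{s_{r+1},0\}$. Let $Q\in\R^{d\times r}$ contain the top $r$ orthonormal eigenvectors, so that $SQ=Q\Lambda$ with $\Lambda$ diagonal.

\begin{theorem}\label{thm:ls}
Let $Y$ be any fixed symmetric matrix. Let $\gamma\in(0,1]$, $\alpha\ge1$, $\lambda\ge n$ and $n\ge(2r\alpha/\gamma)^C\log d$. With probability at least $1-d^{-10}$ over $\Omega$ the following holds. If
\begin{equation}\label{eq:spectral}
\|S\|\le1,\qquad s_r-s_+\ge\gamma,\qquad\|Q_J\|_F\le\delta:=\frac{\gamma^4}{10^6r}\quad\text{whenever }|J|\le\frac{3rd}{\alpha^2},
\end{equation}
then $F$ satisfies \eqref{eq:goal} with $1/\eta=\poly(r,\alpha,1/\gamma)$.
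\end{theorem}

The first condition in \eqref{eq:spectral} fixes the scale, and the last is a weak form of incoherence.

Expanding the square shows that $F$ is a sampled objective with $k=2$, $a=2\alpha$, $K=C\alpha^3$ and $\sum_ef_e=\frac1{4n}\sum_{(i,j)\in\Omega}\inner{X_i,X_j}^2$. Thus $F=g+h+\lambda R$, where
\[
g(X)=\frac1{4d}\|X^\top X\|_F^2-\frac12\inner{X,SX}
\]
is the PCA objective of $S$. Since $t^2-yt\ge-y^2/4$ and the rows of $S$ have norm at most $1$,
\[
\inner{\nabla_iF(X),X_i}\ge-n/4+4\lambda(\|X_i\|-\alpha)_+^3\|X_i\| .
\]
So $F$ is confining. We take $\eta$ to be a sufficiently large fixed power of $\gamma/(2r\alpha)$.

Fix an $\eta$-critical point $X$. Write $x=X/\sqrt d$ and $\Sigma=x^\top x$. Let $t$ be the smallest eigenvalue of $\Sigma$, and let $\Pi$ be the projection onto the column span of $x$.

\begin{lemma}\label{lem:top}
We have $t\ge s_r-\gamma/2$ and $S\preceq xx^\top+s_+(I-\Pi)+\frac\gamma{30}I$.
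\end{lemma}

\begin{proof}
We treat the regularizer as in \cite{GLM}. We have $\lambda\nabla R(X)=\Gamma X$, where $\Gamma\succeq0$ is diagonal and supported on the rows longer than $\alpha$. By \eqref{eq:few} the first order condition becomes
\begin{equation}\label{eq:first}
x\Sigma-Sx+\Gamma x=\zeta,\qquad\|\zeta\|_F\le4a\eta\le\delta .
\end{equation}
Take the inner product with $xvv^\top$, where $v$ is a top unit eigenvector of $\Sigma$. This gives $\|\Sigma\|^2\le\|\Sigma\|+\delta\|\Sigma\|^{1/2}$, so $\|\Sigma\|\le2$ and $\|x\|_F^2\le2r$. Let $J$ consist of the rows with $\|X_i\|>\alpha$ or $\Psi_i(X)>\sqrt\eta$. Then $|J|\le2rd/\alpha^2+9a^2\eta d\le3rd/\alpha^2$, so $\|Q_J\|_F\le\delta$.

Next take the inner product of \eqref{eq:first} with $\Gamma x$. Since $\inner{\Gamma x,x\Sigma}\ge0$, we get $\|\Gamma x\|_F\le2\sqrt r$, and hence $\|Q^\top\Gamma x\|_F\le2\sqrt r\delta$. The square matrix $T=Q^\top x$ therefore satisfies
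\begin{equation}\label{eq:T}
\|T\Sigma-\Lambda T\|_F\le3\sqrt r\,\delta .
\end{equation}

Suppose $t<s_r-\gamma/2$, and let $v$ be a unit eigenvector of $\Sigma$ for $t$. By \eqref{eq:T}, $\|Tv\|\le6\sqrt r\delta/\gamma$. As $T$ is square, some unit vector $u$ has $\|T^\top u\|\le6\sqrt r\delta/\gamma$. The form
\[
\nabla^2g(X)[V]=\inner{V,V\Sigma-SV}+\tfrac12\|x^\top V+V^\top x\|_F^2
\]
has norm at most $7$, and at $V=Quv^\top$ its value is at most $-\gamma/2+72r\delta^2/\gamma^2$. Set the rows of $V$ in $J$ to zero. This changes the value by at most $14\delta$, so it stays below $-\gamma/4$. In the new direction $\nabla^2R$ contributes nothing and $\nabla^2h$ contributes at most $2\sqrt\eta$. This contradicts $\nabla^2F(X)\succeq-\eta I$ and proves the first claim.

Let $y=x-QT$. Then $\inner{y,\Gamma x}\ge-\inner{T,Q^\top\Gamma x}$, and the inner product of \eqref{eq:first} with $y$ gives
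\[
\tfrac\gamma2\|y\|_F^2\le\inner{y,y\Sigma-Sy}\le\sqrt{2r}\cdot3\sqrt r\,\delta .
\]
Thus $\|y\|_F\le0.003\gamma^{3/2}$, and by \eqref{eq:T}, $\|x\Sigma-Sx\|_F\le3\sqrt r\delta+3\|y\|_F\le0.01\gamma^{3/2}$. We have $\Pi=x\Sigma^{-1}x^\top$ and $\|\Sigma^{-1}x^\top\|\le\sqrt{2/\gamma}$. Since $\Pi$ and $QQ^\top$ have the same rank,
\[
\|(S-xx^\top)\Pi\|\le0.015\gamma,\qquad\|(I-\Pi)Q\|=\|(I-QQ^\top)\Pi\|\le0.005\gamma .
\]
The first bound shows that $S$ is within $0.03\gamma$ of $xx^\top+(I-\Pi)S(I-\Pi)$. Applying $S\preceq s_+I+QQ^\top$ and the second bound to the last term completes the proof.
\end{proof}

\begin{lemma}\label{lem:lsgrowth}
If $X+V$ is aligned with $X$, then $\cD_g(X,V)\ge\frac\gamma{12}\|V\|_F^2$.
\end{lemma}

\begin{proof}
Put $X'=X+V$ and $V_\perp=(I-\Pi)V$. Since $\|X^\top X\|_F=\|XX^\top\|_F$, we can expand in two ways:
\begin{align*}
\cD_g(X,V)&=\tfrac12\inner{V,V\Sigma-SV}+\tfrac1{4d}\|X'^\top X'-X^\top X\|_F^2\\
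&=\tfrac12\inner{V,(xx^\top-S)V}+\tfrac1{4d}\|X'X'^\top-XX^\top\|_F^2 .
\end{align*}
The matrix $x^\top V$ is symmetric, so $\|x^\top V\|_F^2=\tr\big((\Pi Vx^\top)^2\big)\le\|\Pi Vx^\top\|_F^2=\inner{\Pi V,\Pi V\Sigma}$. Use this in the first line, Lemma~\ref{lem:aux} in the second, and Lemma~\ref{lem:top} in both. We find that $\cD_g(X,V)+\frac\gamma{60}\|V\|_F^2$ is at least each of
\[
\frac{t-s_+}2\|V_\perp\|_F^2\qquad\text{and}\qquad\frac t5\|V\|_F^2-\frac{s_+}2\|V_\perp\|_F^2 .
\]
Their average with weights $s_+/t$ and $1-s_+/t$ is $\frac{t-s_+}5\|V\|_F^2\ge\frac\gamma{10}\|V\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Since $R$ is convex, Lemma~\ref{lem:lsgrowth} and \eqref{eq:Dh} give \eqref{eq:growth} with $\kappa=\gamma/20$. Apply Lemma~\ref{lem:key}.
\end{proof}

\begin{corollary}\label{cor:any}
Suppose $|Y_{ij}|\le1/2$, and the $r$-th eigenvalue of $Y$ exceeds both the next one and zero by at least $2\gamma d$. Let $\alpha=10^7r^2/\gamma^5$, $\lambda\ge pd$ and $pd\ge(2r/\gamma)^C\log d$. With probability at least $1-2d^{-10}$, the objective \eqref{eq:obj} satisfies \eqref{eq:goal} with $1/\eta=\poly(r,1/\gamma)$.
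\end{corollary}

\begin{proof}
By Lemma~\ref{lem:bern}, $\|S-Y/d\|\le\epsilon:=C\sqrt{\log d/n}$ with probability at least $1-d^{-10}$. This gives the first two conditions in \eqref{eq:spectral}. The third follows from $\|Q_J\|_F=\|S_JQ\Lambda^{-1}\|_F\le\sqrt r(\sqrt{|J|/d}+\epsilon)/\gamma$.
\end{proof}

\paragraph{Rectangular matrices.}
Let $Y$ be $d_1\times d_2$ with $d=d_1+d_2$, and let $X$ stack two factors $U$ and $U'$. Consider the objective with the usual balancing term,
\[
\tfrac1n\|\Po(Y-UU'^\top)\|_F^2+\tfrac1{4d}\|U^\top U-U'^\top U'\|_F^2+\lambda R(X).
\]
The balancing term is a sum of deterministic $f_e$, and the quartic terms have mean $\frac1{4d}\|X^\top X\|_F^2$. So we get the same $g$, with $S=\frac2n\left(\begin{smallmatrix}0&\Po(Y)\\\Po(Y)^\top&0\end{smallmatrix}\right)$. At a longest row the balancing term adds at least $-\|X_i\|^4$ to $\inner{\nabla_iF,X_i}$, so the objective is still confining. Hence Theorem~\ref{thm:ls} holds for it with the same proof.

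\section{General Objectives}\label{sec:general}

We now assume no formula for the fully observed objective.

\begin{theorem}\label{thm:main}
Let $F$ be a sampled objective with $S=0$, in which the second and third derivatives of each $\rho_i$ are bounded by $K$ on the ball of radius $3a$. Suppose $G=\E F$ is $C^2$, confining, and benign around $Z$ with margin $\gamma$, where $\sigma_{\min}(Z)\ge\gamma\sqrt d$. Let $\Theta=2krKa/\gamma$ and assume $n\ge\Theta^C\log d$.

With probability at least $1-d^{-10}$ the following holds. If $F$ is confining, then it satisfies \eqref{eq:goal} with $1/\eta=\poly(\Theta)$, for a global minimizer $\hat X$ with $\max_i\|\hat X_i-Z_i\|\le\gamma$.
\end{theorem}

The hypotheses remain true when $\gamma$ is decreased, so the last bound can be made as small as desired.

In the proof, $u\lesssim v$ means $u\le\Theta^{O(1)}v$ with an absolute exponent that does not depend on $\eta$. We take $\eta$ to be a sufficiently large fixed power of $1/\Theta$. Note that $d^{-1/2}\le n^{-1/2}\le\eta$. Since $G$ is confining it has a global minimizer in $\cB$. By Definition~\ref{def:benign}, $Z$ is one.

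\subsection{The fully observed objective}

\begin{lemma}\label{lem:reg}
Let $X,X'\in3\cB$, $\delta_i=\|X_i-X'_i\|$ and $\bar\delta=\|X-X'\|_F/\sqrt d$.
\begin{enumerate}
\item[(a)] Between $X$ and $X'$, both $\nabla_iG$ and $\nabla_i^2G$ change by $\lesssim\delta_i+\bar\delta$.
\item[(b)] $|\nabla^2G(X)[V]-\nabla^2G(X')[V]|\lesssim\sum_i(\delta_i+\bar\delta)\|V_i\|^2$.
\item[(c)] Suppose $\nabla^2G(X)[V]\ge-t\|V\|_F^2$ whenever $V_J=0$, and $\nabla_i^2G(X)\succeq-tI$ for each $i\in J$. Then $\nabla^2G(X)\succeq-(t+K\sqrt{2|J|/d})I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Definition~\ref{def:sampled}, the changes in (a) are at most $2K\delta_i+\frac Kd\sum_j\delta_j$. For $i\ne j$, the block $\nabla_i\nabla_jG$ changes by at most $N_{ij}=\sum_{e\ni i,j}\E w_e\sum_{l\in e}\delta_l$. By Cauchy--Schwarz,
\[
\sum_{i\ne j}N_{ij}^2\le\frac{Kk^3}d\sum_e\E w_e\sum_{l\in e}\delta_l^2\le k^3K^2\bar\delta^2 .
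\]
With (a) this proves (b). For (c), at most $2d|J|$ off-diagonal blocks have an index in $J$, and each has norm at most $K/d$. Deleting them changes the Hessian by at most $K\sqrt{2|J|/d}$ and leaves a matrix that is $\succeq-tI$.
\end{proof}

\begin{lemma}\label{lem:qg}
For every $X$ we have $G(X)-G(Z)\ge\frac\gamma8\min\{\dist(X,Z)^2,4d\}$.
\end{lemma}

\begin{proof}
Let $X'$ minimize $G(\cdot)+\frac\gamma2\|\cdot-X\|_F^2$, and put $s=\|X'-X\|_F$. Then $G(X)-G(Z)\ge\gamma s^2/2$, which suffices if $s>\sqrt d$. Also $\|\nabla G(X')\|_F=\gamma s$ and $\nabla^2G(X')\succeq-\gamma I$. If $s\le\sqrt d$, Definition~\ref{def:benign} gives $\dist(X',Z)\le s$, so $\dist(X,Z)\le2s$.
\end{proof}

\subsection{Handling rows with large defect}

Fix an $\eta$-critical point $X$ of $F$, which lies in $\cB$, and write $\Psi_i=\Psi_i(X)$. Since $F=G+h$, Lemma~\ref{lem:conc}(a) gives
\begin{equation}\label{eq:approx}
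\|\nabla_iG(X)\|\le\Psi_i+\eta,\qquad\nabla^2G(X)[V]\ge-\sum_i(\Psi_i+2\eta)\|V_i\|^2 .
\end{equation}
We cannot apply Definition~\ref{def:benign} to $X$, because $G$ may have negative curvature on the rows with large defect. We apply it to modified points instead. The first modification repairs these rows.

\begin{lemma}\label{lem:repair}
$\dist(X,Z)\lesssim\sqrt{\eta d}$.
\end{lemma}

\begin{proof}
Let $J=\{i:\Psi_i>\sqrt\eta\}$, so $|J|\lesssim\eta d$ by \eqref{eq:few}. For $i\in J$ let $X'_i$ minimize $x\mapsto G(X^{i\to x})$ over $\|x\|\le a$. Since $G$ is confining, this minimizer is interior. So $\nabla_iG=0$ and $\nabla_i^2G\succeq0$ at $X^{i\to X'_i}$. For $i\notin J$ let $X'_i=X_i$. Then $\|X'-X\|_F\lesssim\sqrt{\eta d}$.

Apply Lemma~\ref{lem:reg}(a,b), comparing $X'$ with $X^{i\to X'_i}$ on a row $i\in J$, and with $X$ on the rows outside $J$. In both cases $\delta_i=0$ on the rows concerned and $\bar\delta\lesssim\sqrt\eta$. Using \eqref{eq:approx} we get $\|\nabla_iG(X')\|\lesssim\sqrt\eta$ for all $i$, and the hypotheses of Lemma~\ref{lem:reg}(c) hold at $X'$ with $t\lesssim\sqrt\eta$. Hence $\nabla^2G(X')\succeq-\gamma I$. Definition~\ref{def:benign} now gives $\dist(X',Z)\lesssim\sqrt{\eta d}$.
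\end{proof}

From now on let $Z$ be aligned with $X$. The second modification inserts a single row of $X$ into $Z$.

\begin{lemma}\label{lem:rows}
$\|X_i-Z_i\|\lesssim\Psi_i+\sqrt\eta$ for every $i$.
\end{lemma}

\begin{proof}
Let $\psi=\Psi_i+\sqrt\eta$ and $X'=Z^{i\to X_i}$. On row $i$, compare $X'$ with $X$. By Lemma~\ref{lem:reg}(a), Lemma~\ref{lem:repair} and \eqref{eq:approx}, both $\|\nabla_iG(X')\|$ and the negative part of $\nabla_i^2G(X')$ are $\lesssim\psi$.

On the other rows, compare $X'$ with $Z$, where $\nabla G=0$ and $\nabla^2G\succeq0$. The off-diagonal blocks of the Hessian have norm at most $K/d$, so $\|\nabla_jG(X')\|\le2aK/d$ for $j\ne i$. By Lemma~\ref{lem:reg}(b), the Hessian on these rows changes by $\lesssim d^{-1/2}$. Using Lemma~\ref{lem:reg}(c) with $J=\{i\}$, we obtain a number $t\lesssim\psi$ such that
\[
\|\nabla G(X')\|_F\le t,\qquad\nabla^2G(X')\succeq-tI .
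\]

If $t>\gamma$, then $\|X_i-Z_i\|\le2a\lesssim\psi$. Otherwise Definition~\ref{def:benign} gives an $O$ with $\|X'-ZO\|_F\le t/\gamma\le1$. Then $\|Z(I-O)\|_F\le2a+1$, so $\|I-O\|\lesssim d^{-1/2}$. Therefore $\|X_i-Z_i\|\le t/\gamma+a\|I-O\|\lesssim\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X+V\in\cB$ be aligned with $X$. We first check that $\dist(Z+V,Z)\ge\|V\|_F/2$. Choose $O$ with $\|Z+V-ZO\|_F=\dist(Z+V,Z)\le\|V\|_F$. Then $\|Z(I-O)\|_F\le2\|V\|_F$, so $\|I-O\|\le2\|V\|_F/(\gamma\sqrt d)$. By alignment,
\[
\|V\|_F\le\|X+V-XO\|_F\le\dist(Z+V,Z)+\|X-Z\|_F\|I-O\| .
\]
The last term is $\lesssim\sqrt\eta\|V\|_F$ by Lemma~\ref{lem:repair}, which proves the claim.

Since $\nabla G(Z)=0$ and $\|V\|_F^2\le4a^2d$, Lemma~\ref{lem:qg} gives $\cD_G(Z,V)\ge\frac\gamma{32a^2}\|V\|_F^2$. Apply Lemma~\ref{lem:reg}(b) to the points $X+tV$ and $Z+tV$ of $3\cB$, and integrate over $t$. By Lemmas~\ref{lem:repair} and~\ref{lem:rows},
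\[
|\cD_G(X,V)-\cD_G(Z,V)|\lesssim\sum_i(\Psi_i+\sqrt\eta)\|V_i\|^2 .
\]
Together with \eqref{eq:Dh}, this proves \eqref{eq:growth} for all small enough $\eta$, with a $\kappa$ that does not depend on $\eta$ and satisfies $1/\kappa\lesssim1$. Lemma~\ref{lem:key} gives \eqref{eq:goal} and $\max_i\Psi_i(\hat X)\le\sqrt\eta$. Finally, after aligning $\hat X$ with $Z$, Lemma~\ref{lem:rows} gives $\|\hat X_i-Z_i\|\lesssim\sqrt\eta$ for all $i$. This is at most $\gamma$ by the choice of $\eta$.
\end{proof}

\subsection{Weights and one-bit observations}

Let $M=ZZ^\top$ with $\|Z_i\|\le\mu$ and $\sigma_{\min}(Z)^2\ge\nu d$, where $\nu\le1\le\mu$. Attach to the pairs $i\le j$ random $C^4$ losses $\ell_{ij}=\ell_{ji}:\R\to\R$, independent of each other and of $\Omega$. Consider
\begin{equation}\label{eq:loss}
F(X)=\frac1{2pd}\sum_{(i,j)\in\Omega}\ell_{ij}(\inner{X_i,X_j})+\lambda R(X),\qquad\alpha=10\mu,\quad\lambda=10^{-5}\nu/\alpha^2 .
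\end{equation}

\begin{corollary}\label{cor:loss}
Let $L\ge1$ bound $|\ell'_{ij}(0)|$, $-t\ell_{ij}'(t)$, and $|\ell_{ij}^{(m)}(t)|$ for all $t$ and $m=2,3,4$. Suppose $\phi_{ij}=\E\ell_{ij}$ satisfies $\phi_{ij}'(M_{ij})=0$ and $2/3\le\phi''_{ij}\le1$. If $pd\ge(2r\mu L/\nu)^C\log d$, then with probability at least $1-2d^{-10}$ the objective \eqref{eq:loss} satisfies \eqref{eq:goal}, with $1/\eta=\poly(r,\mu,L,1/\nu)$ and $\max_i\|\hat X_i-Z_i\|\le\nu/2000$.
\end{corollary}

The proof, in Appendix~\ref{sec:omitted}, is a calculation for full observation. The corollary covers weighted least squares with bounded noise. It covers non-uniform sampling as well, since $\ell_{ij}$ may be zero with some probability.

For one-bit completion let $\varphi(t)=\log(1+e^t)$, and let $y_{ij}\in\{0,1\}$ have mean $\varphi'(M_{ij})$. On $[-1.3,1.3]$ we have $2/3<4\varphi''\le1$. Continue $\varphi$ outside this interval so that $2/3\le4\varphi''\le1$ and the higher derivatives stay bounded, and take $\ell_{ij}(t)=4(\varphi(t)-y_{ij}t)$. If $|M_{ij}|\le1.25$, the row bound shows that $\hat X\hat X^\top$ has all entries in $[-1.3,1.3]$. On such matrices $R$ vanishes. So the unique local minimum is the exact maximum likelihood estimate among positive semidefinite matrices of rank at most $r$ with entries in this interval.

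\section{Conclusions}

To rule out spurious local minima in a sparsely sampled problem, it suffices to rule them out, with a margin, under full observation. Several questions remain. We have not optimized the polynomial dependence on $r$ and $\gamma$, and the smallest sufficient margin for a given $p$ is unknown. We have not shown that spurious local minima appear when the noise exceeds the spectral threshold. Finally, tensor completion has a degenerate saddle at the origin and hence no margin. Is there a transfer theorem for such objectives, with a sample size that depends on the order of the degeneracy?

\appendix

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
With probability at least $1-d^{-10}$, every row has at most $2pd$ observed entries. Then $\inner{\nabla_iF,X_i}\ge-2L+4\lambda(\|X_i\|-\alpha)_+^3\|X_i\|$, and the same bound holds for $G=\E F$. So both are confining with $a=C\mu L/\nu$. Definition~\ref{def:sampled} and the bound on $\rho_i$ hold with $k=2$, $n=pd$ and $K=\poly(a,L)$. It remains to show that $G$ is benign with margin $\nu/2000$. We use the test direction of \cite{GJZ}. The ratio $3/2$ is the one in \cite{ZLTW}.

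Write $G=g+\lambda R$. Align $Z$ with $X$, and put $\Delta=X-Z$, $E=XX^\top-M$ and $T=X\Delta^\top+\Delta X^\top=E+\Delta\Delta^\top$. At $X$ we have $\phi_{ij}'=\omega_{ij}E_{ij}$ with $\omega_{ij}\in[2/3,1]$. Suppressing the indices $i,j$,
\[
2d\inner{\nabla g,\Delta}=\sum\omega ET,\qquad2d\,\nabla^2g[\Delta]\le\sum\big(T^2+2\omega E(T-E)\big).
\]
By Lemma~\ref{lem:aux}, $\sum(E^2+2ET-T^2)\ge0$. Adding $1.2$ times this quantity gives
\begin{align*}
2d\big(\nabla^2g[\Delta]-5.15\inner{\nabla g,\Delta}\big)
&\le\sum\big(-0.2T^2+(2.4-3.15\omega)ET+(1.2-2\omega)E^2\big)\\
&\le\sum\big(1.25(2.4-3.15\omega)^2+1.2-2\omega\big)E^2 .
\end{align*}
The last coefficient is convex in $\omega$ and is below $-0.02$ at $\omega=2/3$ and $\omega=1$. By Lemma~\ref{lem:aux} again,
\[
\nabla^2g[\Delta]-5.15\inner{\nabla g,\Delta}\le-0.008\,\nu\|\Delta\|_F^2 .
\]

Consider a row with $s=\|X_i\|>\alpha$. Then $\inner{X_i,\Delta_i}\ge0.9s^2$ and $\|\Delta_i\|\le1.1s$. The Hessian of $R$ on this row has norm at most $12(s-\alpha)^2$. So the row contributes at most
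\[
(s-\alpha)^2\Big(12-15\,\frac{s-\alpha}s\Big)\|\Delta_i\|^2\le200\alpha^2\|\Delta_i\|^2
\]
to $\nabla^2R[\Delta]-5.15\inner{\nabla R,\Delta}$, because the bracket is nonpositive for $s\ge5\alpha$. Altogether $\nabla^2G[\Delta]-5.15\inner{\nabla G,\Delta}\le-0.006\,\nu\|\Delta\|_F^2$. If $\nabla^2G(X)\succeq-\frac\nu{2000}I$, this implies $\|\Delta\|_F\le2000\|\nabla G(X)\|_F/\nu$. Theorem~\ref{thm:main} applies.
\end{proof}

Next we show that the margin cannot be dropped.

\begin{proposition}\label{prop:counter}
Let $r=1$, $\alpha\ge2$ and $\lambda>0$. Let $d\to\infty$ through even values, with $p\to0$ and $pd/\log d\to\infty$. There are positive semidefinite matrices $Y$ of rank two with entries in $[0,1]$ for which $\E F$ has exactly one local minimum up to sign, while the objective $F$ in \eqref{eq:obj} has a spurious local minimum with probability tending to one.
\end{proposition}

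\begin{proof}
Split $[d]$ into two equal blocks and write $x=(u,v)$. Let $Y_{ij}$ be $1$ within blocks and $t\in[0,1)$ across blocks. Call the objective $F_t$, and let $n=pd$.

At a nonzero critical point of $\E F_t$ we have $\|x\|^2x_i+d\lambda\nabla_iR(x)=(Yx)_i$. For fixed $\|x\|$ the left side is strictly increasing in $x_i$, so $x$ is constant on each block. At its largest coordinate the equation gives $x_i^2\le1+t<\alpha^2$. So $R$ vanishes near all critical points. For $t>0$ the top eigenvalue of $Y$ is simple, and the first claim follows from the PCA result \cite{BH}.

Now take $t=0$. The Hessian of $F_0$ in $v$ at $(\mathbf 1,0)$ is $H/n$, where $H=\mathrm{diag}(b)-A$. Here $A$ is the indicator matrix of $\Omega$ on the second block, and $b_i$ counts the observed entries between $i$ and the first block. With probability tending to one, $\|H\|\le2n$ and $\|H\mathbf 1\|^2\ge cnd$. The latter holds because, given $A$, the $b_i$ are independent binomials of variance of order $n$. On the other hand, $\mathbf 1^\top H\mathbf 1$ has mean zero and variance $O(nd)$. Since $n=o(d)$, the inequality $\|H\mathbf 1\|^2\le\|H\|\,\mathbf 1^\top H\mathbf 1$ fails with probability tending to one. Then $H\not\succeq0$.

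As $F_0(u,0)\ge F_0(\mathbf 1,0)$ for all $u$, no global minimizer has $v=0$. Likewise none has $u=0$. If $x$ is a global minimizer, so is its entrywise absolute value $|x|$. With probability tending to one, the observed graph on each block is connected and some entry across the blocks is observed. Then $|x|$ has no zero coordinate, since at a zero coordinate with a positive neighbor in its block the partial derivative is negative.

Since $F_0(u,v)=F_0(u,-v)$, the global minimizers in the open orthant $\{u>0,\ v<0\}$ form a nonempty compact set. For small $t>0$, the minimum of $F_t$ over a compact neighborhood of this set in the orthant is attained in its interior. This local minimum is spurious, because $F_t(u,-v)<F_t(u,v)$. For each $d$ there are finitely many $\Omega$, so $t$ can be chosen before sampling.
\end{proof}

\section{Handling Noise}\label{sec:noise}

\begin{theorem}\label{thm:noise}
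Fix $r$, $\mu\ge1$ and $\varepsilon\in(0,1)$. Let $Y=ZZ^\top+N$, where $\|Z_i\|\le\mu$ and $\sigma_{\min}(Z)^2\ge d$. Let $N$ be symmetric and independent of $\Omega$, with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. Put $n=pd$, and suppose
\[
n/\log d\to\infty,\qquad\sigma\sqrt{d/p}\le(1-\varepsilon)\,\sigma_{\min}(Z)^2 .
\]
Take $\alpha=(n/\log d)^c$ and $\lambda\ge n$. With probability tending to one, the objective \eqref{eq:obj} satisfies \eqref{eq:goal} with $1/\eta\le\poly(d)$.
\end{theorem}

\begin{proof}
We verify \eqref{eq:spectral} by the standard resolvent argument \cite{BGN}. All limits are in probability. Write $ZZ^\top/d=\sum_l\theta_lz_lz_l^\top$ with orthonormal $z_l$ and $\mu^2\ge\theta_1\ge\dots\ge\theta_r\ge1$. Then $\|z_l\|_\infty\le\mu/\sqrt d$. Put $\tau=\sigma/\sqrt n\le(1-\varepsilon)\theta_r$. By Lemma~\ref{lem:bern},
\[
\Big\|S-\sum_l\theta_lz_lz_l^\top-\tau\Xi\Big\|\to0,
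\]
where $\Xi$ has $\mathcal N(0,1/n)$ entries on $\Omega$ and zeros elsewhere. Every row has $(1+o(1))n$ observed entries. Conditionally on $\Omega$, Lemma~\ref{lem:bvh} and Gaussian concentration give $\|\Xi\|\le2+o(1)$.

Let $c_m$ be the $m$-th moment of the semicircle law on $[-2,2]$. We claim that for fixed $m$,
\begin{equation}\label{eq:moments}
z_j^\top\Xi^mz_l\to c_m1_{j=l},\qquad\E\|\Xi^mz_l\|_4^4=O(1/d).
\end{equation}
Expand in walks from a vertex $i$. Odd moments of the entries vanish, and $\E\Xi_{ij}^{2q}=(2q-1)!!\,d^{-1}n^{1-q}$. A connected graph with $q$ edges has at most $q$ vertices other than $i$. So each pattern of a bounded number of walks contributes $O(1)$, and it contributes $o(1)$ unless it is a tree with every edge used exactly twice.

For four walks this gives $\E(\Xi^mz_l)_i^4=O(\|z_l\|_\infty^4)$, which is the second claim. For one and two closed walks it gives $\E(\Xi^m)_{ii}\to c_m$ and $\E(\Xi^m)_{ii}^2\to c_m^2$. The law of $\Xi$ is invariant under conjugation by signed permutations. So the entries of $\Xi^m$ above the diagonal are centered and uncorrelated, with second moment at most $\E(\Xi^{2m})_{ii}/(d-1)=O(1/d)$. This proves the first claim.

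Let $b_l=\theta_l+\tau^2/\theta_l$. Then $b_l\ge b_r$ and $b_l-2\tau\ge\varepsilon^2\theta_l$. So the series
\[
q_l=(b_lI-\tau\Xi)^{-1}z_l=\sum_{m\ge0}b_l^{-m-1}\tau^m\Xi^mz_l
\]
converges at a uniform geometric rate. The Stieltjes transform of the semicircle law gives $\sum_mb_l^{-m-1}\tau^mc_m=1/\theta_l$. By \eqref{eq:moments}, $z_j^\top q_l-1_{j=l}/\theta_l\to0$, and $q_j^\top q_l\to0$ for $j\ne l$. It follows that $\|Sq_l-b_lq_l\|\to0$, with $\|q_l\|$ bounded below. Hence $s_r\ge b_r-o(1)$, while $s_{r+1}\le2\tau+o(1)$ by Weyl's inequality. So $s_r-s_+\ge\varepsilon^2-o(1)$. Moreover, up to a rotation and an error $o(1)$, the columns of $Q$ are the normalized $q_l$.

For any $J$ we have $\|(\Xi^mz_l)_J\|^2\le|J|^{1/2}\|\Xi^mz_l\|_4^2$. Truncating the series and using \eqref{eq:moments}, we get $\max_{|J|\le\beta d}\|Q_J\|_F\to0$ for any sequence $\beta\to0$.

Finally, $\|S\|\le3\mu^2+o(1)$. Dividing $Y$ by $4\mu^2$, and $X$ and $\alpha$ by $2\mu$, only multiplies \eqref{eq:obj} by a constant. Since $\alpha\to\infty$, after this rescaling \eqref{eq:spectral} holds with $\gamma=\varepsilon^2/(8\mu^2)$, with probability tending to one. For small $c$ the sample size condition of Theorem~\ref{thm:ls} holds too. Apply that theorem conditionally on $N$.
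\end{proof}

\section{Concentration Inequalities}\label{sec:conc}

We use the following case of Bernstein's inequality. If $\xi_e$ are independent and centered, $|\xi_e|\le m$ and $\sum_e\E|\xi_e|\le s$, then
\begin{equation}\label{eq:bern}
\Pr\Big[\Big|\sum_e\xi_e\Big|>t\Big]\le2\exp\Big(-\frac{t^2}{3ms}\Big)\qquad\text{for }0<t\le s .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The derivatives of $f_e-\E f_e$ are bounded by $\bar w_e=w_e+\E w_e\le2K/n$. Let $W_{ij}=\sum_{e\ni i,j}\bar w_e$ for $i\ne j$, and $W_{ii}=0$. Then $\E W_{ij}\le2K/d$. Also $W-\E W=\sum_e(w_e-\E w_e)A_e$, where $A_e$ is the adjacency matrix of the clique on $e$. These summands have norm at most $kK/n$, and their variance parameter is at most $k^2K^2/n$. By Lemma~\ref{lem:bern} and \eqref{eq:bern}, with probability at least $1-d^{-12}$,
\begin{equation}\label{eq:W}
\|W-\E W\|\le\eta/20,\qquad\|W\|\le3K,\qquad\max_i\sum_{e\ni i}\bar w_e\le3K .
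\end{equation}
The sum in (d) is at most $\sum_{i\in B}\sum_jW_{ij}\|X_j-X'_j\|$, so (d) follows.

\emph{Mixed derivatives.}
We show that, for all $X,X'\in\cB$, all vectors $\|u_i\|\le1$ and all $U,V$ with $\|U\|_F,\|V\|_F\le1$,
\begin{equation}\label{eq:mixed}
\Big|\sum_{i\ne j}\nabla_i\nabla_jh(X^{i\to X_i'})[U_i,V_j]\Big|\le\eta,\qquad
\Big|\sum_{i\ne j}\nabla_i^2\nabla_jh(X^{i\to X_i'})[u_i,U_i,V_j]\Big|\le\eta .
\end{equation}
In both sums the term $(i,j)$ is at most $W_{ij}\|U_i\|\|V_j\|$ in absolute value. Let $\beta=(\eta/(40K))^2$, and call a row heavy if its squared norm exceeds $1/(\beta d)$. There are at most $\beta d$ heavy rows in $U$. By \eqref{eq:W} they contribute at most $2K\sqrt\beta+\eta/20=\eta/10$. The same holds for $V$. So it suffices to prove the bound $4\eta/5$ when there are no heavy rows.

Fix such a choice of $(X,X',u,U,V)$ and group the terms by $e$. The groups are independent and centered, and \eqref{eq:bern} applies with $m=2k^2K/(\beta nd)$ and $s=2K$. Each sum therefore exceeds $\eta/2$ in absolute value with probability at most $2\exp(-c\eta^2\beta nd/(kK)^2)$.

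Let $\theta=c\eta/(kK)$. Take $\theta$-nets for each of the vectors $X_i,X'_i,u_i$. Take Frobenius $\theta$-nets for $U$ and $V$ within the matrices that have no heavy rows. This leaves at most $(Ca/\theta)^{5rd}$ choices. Moving to the nets changes either sum by at most $Ck\theta\|W\|\le\eta/4$, where we use the bound on fourth derivatives. A union bound proves \eqref{eq:mixed}, outside a further event of probability $d^{-12}$.

\emph{Parts (a) and (b).}
Part (a) follows from the definition of $\Psi_i$ and the first bound in \eqref{eq:mixed}. For (b), we have $|\Psi_i(X)-\Psi_i(X')|\le y_i^{(1)}+y_i^{(2)}$, where
\[
y_i^{(m)}=\sup_{\|x\|\le a}\|\nabla_i^mh(X^{i\to x})-\nabla_i^mh((X')^{i\to x})\| .
\]
For each $i$, choose the point and the unit vectors that attain this supremum. Write the difference as an integral of mixed derivatives along the segment from $X'$ to $X$. For any unit $z\in\R^d$, the bounds \eqref{eq:mixed} then give $\sum_iz_iy^{(m)}_i\le\eta\|X-X'\|_F$, with $U_i$ equal to $z_i$ times a chosen unit vector. Hence $\|y^{(m)}\|\le\eta\|X-X'\|_F$ for $m=1,2$.

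\emph{Part (c).}
Fix $B$ of size $b\ge1$. For $i\in B$, the function $\Psi_i$ involves only the $f_e$ with $e\cap B\ne\emptyset$. These are independent of $X^B$, so we may condition on $X^B$. The quantity $\sum_{i\in B}\Psi_i(X^B)$ is the supremum of
\[
\sum_{i\in B}\Big(\nabla_ih\big((X^B)^{i\to x_i}\big)[u_i]+\nabla_i^2h\big((X^B)^{i\to x'_i}\big)[u_i',u_i'']\Big)
\]
over points $x_i,x_i'$ of norm at most $a$ and unit vectors $u_i,u_i',u_i''$. For a fixed choice, group the terms by $e$ and apply \eqref{eq:bern} with $m=4kK/n$ and $s=4Kb$. The sum exceeds $\eta b/2$ with probability at most $2\exp(-c\eta^2nb/(kK^2))$.

The $\theta$-nets contain at most $(Ca/\theta)^{5rb}$ choices. By the last bound in \eqref{eq:W}, moving to them costs at most $C\theta Kb\le\eta b/2$. There are at most $d^b$ sets of size $b$. Summing over $b$, the failure probability is at most $d^{-12}$. The same argument with $b=1$, and $0$ in place of $X^B$, bounds $\max_i\Psi_i(0)$.
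\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[{\cite[Lemma 6]{GJZ}, \cite[Lemma 5.4]{Tu}}]\label{lem:aux}
If $X,X'\in\R^{d\times r}$ are aligned for $O(r)$ and $\Delta=X'-X$, then
\[
\|\Delta\Delta^\top\|_F^2\le2\|X'X'^\top-XX^\top\|_F^2,\qquad
2(\sqrt2-1)\,\sigma_{\min}(X)^2\|\Delta\|_F^2\le\|X'X'^\top-XX^\top\|_F^2 .
\]
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality \cite{Tropp}]\label{lem:bern}
Let $H_e$ be independent, centered, symmetric $d\times d$ matrices with $\|H_e\|\le m$ and $\|\sum_e\E H_e^2\|\le v$. Then $\Pr[\|\sum_eH_e\|\ge t]\le2d\exp(-t^2/(2v+2mt/3))$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.1]{BvH}}]\label{lem:bvh}
Let $H$ be a symmetric $d\times d$ matrix with independent $\mathcal N(0,b_{ij}^2)$ entries on and above the diagonal. For $0<\epsilon\le1/2$ there is a constant $C_\epsilon$ such that
\[
\E\|H\|\le2(1+\epsilon)\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C_\epsilon\max_{i,j}|b_{ij}|\sqrt{\log d}.
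\]
\end{lemma}

\end{document}
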